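# A competitive analysis for recycled randomized low-rank approximation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $T$ matrices, fixed in advance, is revealed one matrix at a time through matrix-vector products. In the spectral or the Frobenius norm, each matrix has norm at most $\kappa$ and lies within a prescribed tolerance, scaled to $1$, of a matrix of rank $k$. Let $R$ be the least number of basis vectors that a method knowing the whole sequence must load to keep a $k$-dimensional subspace that meets this tolerance. We learn the covariance of a Gaussian sketch with $p\ge k$ columns along the sequence. Set $a=(p+1)/(p+1-k)$ and fix $\varepsilon>0$. With high probability, the range of the sketch captures every matrix with error at most $(1+\varepsilon)\sqrt a$, and the expected number of rank-one updates on this event is $O(aR\log\kappa)$. Each matrix and each update costs logarithmically many products. No singular value gap or smoothness is needed. In the Frobenius norm, oversampling of order $\varepsilon^{-1}\log T$ reduces the error to $1+\varepsilon$. Conversely, for $K\ge1$ and $\kappa\ge\max\{k^3,(9K)^4\}$, every online method with error at most $K$, randomized or not, changes its subspace $\Omega(aR\log\kappa/\log(9K))$ times on some sequences. For such $\kappa$ and $K\ge2a$, the optimal competitive ratio of subspace recycling is therefore $\Theta(a\log\kappa/\log K)$.

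## 1. Introduction

Nonlinear solvers, time integrators and parameter studies produce sequences of related matrices $A_1,\dots,A_T\in\mathbb R^{n\times m}$. For each $t$ we seek a matrix $Z_t\in\mathbb R^{n\times p}$ for which

$$\|[I_n-\pi(Z_t)]A_t\|_{2,F}\tag{1.1}$$

is small. Here $\pi(\cdot)$ is the orthogonal projection onto a subspace or onto the range of a matrix, and the subscript stands for one fixed choice of the spectral or the Frobenius norm. Running the randomized range finder [12] afresh on every matrix costs $pT$ products. We study how much of this work can be saved by recycling.

We work in the fixed-precision setting. Each matrix comes with a tolerance, and we divide the matrix by it. A *reference path* is a sequence of $k$-dimensional subspaces $\mathcal U_1,\dots,\mathcal U_T$ with $\|[I_n-\pi(\mathcal U_t)]A_t\|_{2,F}\le1$ for all $t$. Throughout, $1\le k\le p$, the sequence is fixed before any random choice is made, and we assume that

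$$\text{a reference path exists, and }\ \|A_t\|_{2,F}\le\kappa\ \text{ for all } t,\tag{1.2}$$

where $\kappa\ge2$ is known.

An *online method* returns a subspace $\mathcal S_t$ of dimension at most $p$ before it has access to $A_{t+1}$. With $\mathcal S_0=\{0\}$, its number of *loads* is

$$\sum_{t=1}^T\big(\dim\mathcal S_t-\dim(\mathcal S_t\cap\mathcal S_{t-1})\big).\tag{1.3}$$

This counts the basis vectors that cannot be taken from the previous subspace. Its number of *changes* is the number of nonzero terms in (1.3).

We write $R$ for the least number of loads of a reference path, so that $k\le R\le kT$. The oversampling enters through

$$a=\frac{p+1}{p+1-k}.$$

#### Related research

For one matrix, Halko, Martinsson and Tropp [12] bound the expected squared Frobenius error by $1+k/(p-k-1)$ times the optimal one. Epperly and Webber [8] give the minimax form of this bound. Non-standard Gaussian sketches are analyzed by Boullé and Townsend [2] and by Diouane, Gürol, Scotto di Perrotolo and Vasseur [7]. In those analyses the covariance is given.

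For sequences, recycling has been used in matrix completion [9] and for sliding windows of solutions of linear systems [11]. Woodruff and Zhou [21] bound the movement of a near-optimal projection when a matrix arrives as a stream. Online subset selection [1, 20] competes with one fixed subspace and never discards a direction. Regret bounds for online principal component analysis [19] scale, in our normalization, with $\kappa^2$. We know of no earlier bound, for arbitrary sequences, that compares the work of a range finder with that of the best moving subspace.

Our analysis borrows several ideas. If all $A_t$ are coordinate vectors, only coordinate subspaces are allowed and no error is tolerated, then (1.3) counts page faults. Sleator and Tarjan [18] proved that the optimal deterministic competitive ratio for paging is $p/(p-k+1)$. Lowering all priorities until one vanishes is the mechanism of Young's caching algorithm [22] and, for eigenvalues, of Frequent Directions [15]. Log-determinant potentials are standard in second-order online learning [3]. The use of $(I_n+\gamma C)^{-1}$ as a surrogate for the residual projection of a sketch comes from [4, 5].

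#### Motivations

The analysis in [7] is motivated by sequences of linear systems, in which earlier steps supply information on the subspace sought. Its authors expect that building this information into the covariance of the sketch will help. This leaves open how the covariance should be built, when old information should be discarded, and how large the gain can be. Perturbation theory is of limited use here, because dominant singular subspaces may jump, and matrices far apart in norm may share a good subspace. The benchmark $R$ covers both situations.

#### Contributions

We give one algorithm, which returns $Z_t\sim\mathcal N(0,C_t)$ for a recycled covariance $C_t$. Under (1.2), we prove the following. Error bounds hold for all $t$ on an event of probability $1-O(\delta)$, and counts are expectations restricted to that event.

1. In both norms and for every $p\ge k$, the error is at most $(1+\varepsilon)\sqrt a$, with $O(\varepsilon^{-2}aR\log(\kappa/\varepsilon))$ updates of one load each. An error $K\ge2a$ needs $O(aR\log\kappa/\log K)$ loads (Corollary 4.1).
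2. In the Frobenius norm, if $p\ge k+1+12\varepsilon^{-1}\log(2T/\delta)$, the error is at most $(1+\varepsilon)^2$, with $O(\varepsilon^{-2}aR\log(\kappa/\varepsilon))$ updates and changes (Corollary 4.2).
3. If $K\ge1$ and $\kappa\ge\max\{k^3,(9K)^4\}$, every online method with error at most $K$ needs $\Omega(aR\log\kappa/\log(9K))$ changes in the worst case. In the Frobenius norm, the same bound holds for matrix-vector products (Theorem 5.3).

Each matrix and each update costs one norm estimate. For $K\ge2a$ and $\kappa$ as in item 3, items 1 and 3 determine the competitive ratio up to an absolute constant (Corollary 5.4).

As in [7], the object of study is the range error (1.1). Forming $\pi(Z_t)A_t$ explicitly takes up to $p$ further products with $A_t^\top$.

#### Structure of the manuscript

Section 2 collects known facts. Section 3 states the algorithm and analyzes it, first deterministically and then stochastically. Section 4 derives the guarantees for the range finder, Section 5 proves the lower bounds, and Section 6 concludes.

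## 2. Preliminaries

**Gaussian matrices.** We write $Z\sim\mathcal N(0,C)$ when the columns of $Z$ are independent centered Gaussian vectors with covariance $C$. Thus $Z=C^{1/2}G$ with $G$ standard Gaussian. If $Z$ has at least $\operatorname{rank}(C)$ columns, its range $\mathcal R(Z)$ equals $\mathcal R(C)$ almost surely.

**Effective dimension.** For $C\succeq0$, set $d(C)=\operatorname{tr}\big(C(I_n+C)^{-1}\big)$. Diagonalizing $C$ shows that

$$I_n-\pi(C)\preceq(I_n+C)^{-1}.\tag{2.1}$$

**Determinants.** Let $W\succ0$. For every vector $x$,

$$\det(W+xx^\top)=\det(W)\,(1+x^\top W^{-1}x).\tag{2.2}$$

If $[U\ \ \underline U]$ is orthogonal, Fischer's inequality [13] reads

$$\det W\le\det(U^\top WU)\det(\underline U^\top W\underline U).\tag{2.3}$$

**Canonical angles.** Two $k$-dimensional subspaces $\mathcal U,\mathcal U'$ have $k-\dim(\mathcal U\cap\mathcal U')$ nonzero canonical angles. One passes from $\mathcal U$ to $\mathcal U'$ by rotations through these angles in mutually orthogonal planes. Each plane is spanned by a vector of $\mathcal U$ and a vector of $\mathcal U^\perp$.

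For a path $\mathcal U_1,\dots,\mathcal U_T$, let $\theta_{t,i}$ be the angles between $\mathcal U_{t-1}$ and $\mathcal U_t$. We define its length at resolution $\omega$ by

$$L_\omega=\sum_{t=2}^T\sum_{i=1}^k\log(1+\omega\sin\theta_{t,i}).$$

A path with $R$ loads has $L_\omega\le(R-k)\log(1+\omega)$.

**Norm estimation.** Let $M$ have $m$ columns, and let $\varepsilon\in(0,1]$ and $\delta_0\in(0,1)$. We call an estimate $e$ *correct* if

$$e\le\|M\|_{2,F}^2\le(1+\varepsilon)e.$$

A correct estimate can be obtained with probability at least $1-\delta_0$ from $b$ products, as follows.

- *Frobenius norm.* The Gaussian trace estimator with at least $8\xi^{-2}\log(2/\delta_0)$ samples has relative error at most $\xi$ with probability at least $1-\delta_0$ [16]. Take $\xi=\varepsilon/3$ and divide the result by $1+\xi$. Then $b=O(\varepsilon^{-2}\log(2/\delta_0))$.
- *Spectral norm.* After $j$ Lanczos steps on $M^\top M$ from a uniformly random start, the leading unit Ritz vector $v$ satisfies $\|Mv\|^2\ge(1-\xi)\|M\|_2^2$, except with probability at most $1.648\sqrt m\exp(-\sqrt\xi(2j-1))$ [14]. Take $\xi=\varepsilon/2$ and $e=\|Mv\|^2$. Then $b=O(\varepsilon^{-1/2}\log(2m/\delta_0))$, counting products with $M$ and $M^\top$.

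## 3. Error bounds for a recycled covariance matrix

The parameters are an integer memory size $\ell\ge k$, a bound $\nu\in(k,\infty]$ on the effective dimension, a margin $h>1$, and numbers $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. They determine

$$\alpha=\frac{\ell+1}{\ell+1-k},\qquad c=1-\frac k\nu,\qquad \psi=\log h-1+\frac1h>0,$$

$$\beta=\frac{1-1/h}{3\alpha},\qquad \Lambda=\frac{2\kappa^2}{\psi},\qquad \omega=\sqrt{1+\Lambda}.$$

We call $C$ *admissible* if $0\preceq C\preceq\Lambda I_n$, $\operatorname{rank}(C)\le\ell$ and $d(C)\le\nu$. The *update* of an admissible $C$ by a vector $x$ has three steps.

1. *Insertion.* Add $\beta xx^\top$ to $C$.
2. *Forgetting.* Replace each eigenvalue $\mu$ by $\max\{0,((1+c\mu)\exp(-\eta)-1)/c\}$. Here $\eta\ge0$ is the least value for which the result has rank at most $\ell$ and effective dimension at most $\nu$.
3. *Capping.* Replace each eigenvalue $\mu$ by $\min\{\mu,\Lambda\}$.

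The result is again admissible.

> **Algorithm (recycled range finder).** Set $C=0$ and draw a standard Gaussian $G\in\mathbb R^{n\times p}$. For $t=1,\dots,T$:
>
> (a) Using fresh randomness, compute an estimate $e$ of $\|(I_n+C)^{-1/2}A_t\|_{2,F}^2$.
>
> (b) If $e\le\alpha h$, set $C_t=C$, return $Z_t=C_t^{1/2}G$, and move to the next matrix.
>
> (c) Otherwise, update $C$ by $x=A_tv$ and go back to (a). In the spectral norm, $v$ is the Ritz vector found in (a). In the Frobenius norm, $v$ is a fresh standard Gaussian vector.

The estimates use the failure probability

$$\delta_0=\frac{\delta}{T+N_{\max}},\qquad N_{\max}=\frac{12\alpha}{c\psi}\,kT\log(1+\omega).\tag{3.1}$$

Stored as a thin eigendecomposition, $C$ occupies $O(n\ell)$ numbers, and an update takes $O(n\ell^2)$ operations.

### 3.1. Deterministic analysis

Let $\mathcal U$ have dimension $k$, and let the columns of $\underline U$ be an orthonormal basis of $\mathcal U^\perp$. We use the potential

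$$\Phi(C,\mathcal U)=\frac\alpha c\log\det\big(I_{n-k}+c\,\underline U^\top C\,\underline U\big)-\log\det(I_n+C).\tag{3.2}$$

Its main property is that forgetting never increases it, whatever $\mathcal U$ may be. The algorithm can therefore discard information without knowing which directions are obsolete.

**Lemma 3.1.** *Let $C$ be admissible and let $C^+$ be its update by $x$. For every $k$-dimensional subspace $\mathcal U$,*

$$\Phi(C,\mathcal U)-\Phi(C^+,\mathcal U)\ \ge\ \Delta(C,x,\mathcal U),$$

*where*

$$\Delta(C,x,\mathcal U)=\log\big(1+\beta x^\top(I_n+C)^{-1}x\big)-\alpha\beta\,\|[I_n-\pi(\mathcal U)]x\|^2-\frac{\beta\|x\|^2}{\Lambda}.$$

*Proof.* We treat the three steps in turn.

*Insertion.* By (2.2), the first term of (3.2) grows by at most

$$\frac\alpha c\log\big(1+c\beta\|\underline U^\top x\|^2\big)\le\alpha\beta\|\underline U^\top x\|^2.$$

The term $\log\det(I_n+C)$ grows by exactly $\log(1+\beta x^\top(I_n+C)^{-1}x)$.

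*Forgetting.* Let $C(\eta)$ be the matrix obtained with parameter $\eta$. It is continuous in $\eta$, and smooth except at the finitely many values where its rank drops. Away from these values, set

$$W=I_n+cC(\eta),\qquad \Pi=\pi(C(\eta)),\qquad j=\operatorname{rank}C(\eta).$$

Then $dW/d\eta=-W^{1/2}\Pi W^{1/2}$, and so

$$\frac{d}{d\eta}\log\det(\underline U^\top W\underline U)=-\operatorname{tr}\big(\pi(W^{1/2}\underline U)\,\Pi\big)\le-(j-k).$$

The inequality holds because $I_n-\pi(W^{1/2}\underline U)$ is a projection of rank $k$. Summing over the positive eigenvalues $\mu$ of $C(\eta)$, we also have

$$\frac{d}{d\eta}\log\det(I_n+C(\eta))=-\frac1c\sum_{\mu>0}\frac{1+c\mu}{1+\mu}=-\frac{j-(1-c)\,d(C(\eta))}{c}.$$

Therefore

$$c\,\frac{d\Phi}{d\eta}\le-\alpha(j-k)+j-(1-c)\,d(C(\eta)).\tag{3.3}$$

Until forgetting stops, either $j=\ell+1$ or $d(C(\eta))>\nu$. In the first case, $\alpha(j-k)=j$. In the second case, $j>k$, so $\alpha(j-k)\ge j-k$, and also $(1-c)\,d(C(\eta))\ge k$. In both cases the right-hand side of (3.3) is nonpositive.

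*Capping.* This step lowers the matrix in the semidefinite order, so the first term of (3.2) does not grow. The term $\log\det(I_n+C)$ drops by at most $\Lambda^{-1}\sum_\mu\max\{\mu-\Lambda,0\}$.

Before insertion, all eigenvalues were at most $\Lambda$. Insertion raised the ordered eigenvalues by nonnegative amounts with sum $\beta\|x\|^2$, and forgetting raised none. Hence the drop is at most $\beta\|x\|^2/\Lambda$. ∎

**Lemma 3.2.** *Let $C$ be admissible, and let $\mathcal U,\mathcal U'$ be $k$-dimensional subspaces with canonical angles $\theta_1,\dots,\theta_k$. Then*

$$\Phi(C,\mathcal U)\ge-2k\log\omega$$

*and*

$$\Phi(C,\mathcal U')-\Phi(C,\mathcal U)\le\frac{2\alpha}{c}\sum_{i=1}^k\log(1+\omega\sin\theta_i).$$

*Proof.* Since $\alpha\ge1\ge c$, we have $(\alpha/c)\log(1+c\mu)\ge\log(1+\mu)$ for $\mu\ge0$. Thus the first term of (3.2) is at least $\log\det(\underline U^\top(I_n+C)\underline U)$. By (2.3) and $I_n+C\preceq\omega^2I_n$, this is at least $\log\det(I_n+C)-2k\log\omega$. The first claim follows.

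For the second claim, it suffices to treat one plane rotation through an angle $\theta$. In that case

$$\mathcal U^\perp=\mathcal V\oplus\operatorname{span}(y),\qquad \mathcal U'^\perp=\mathcal V\oplus\operatorname{span}(y'),\qquad y'=y\cos\theta+u\sin\theta,$$

where $y$ and $u$ are orthonormal and orthogonal to $\mathcal V$.

With $W=I_n+cC$, define the seminorm $|z|=\min_{v\in\mathcal V}\|W^{1/2}(z+v)\|$. By the Schur complement formula, the ratio of the determinants of $W$ compressed to $\mathcal U'^\perp$ and to $\mathcal U^\perp$ is $|y'|^2/|y|^2$. Since $I_n\preceq W\preceq\omega^2I_n$, we have $|y|\ge1$ and $|u|\le\omega$. The triangle inequality gives $|y'|/|y|\le1+\omega\sin\theta$. ∎

**Theorem 3.3** (Deterministic bound). *Let $\mathcal U_1,\dots,\mathcal U_T$ be any $k$-dimensional subspaces. Starting from $C^{(1)}=0$, let $C^{(j+1)}$ be the update of $C^{(j)}$ by an arbitrary vector $x_j$. Then, for any times $1\le t_1\le\dots\le t_N\le T$,*

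$$\sum_{j=1}^N\Delta\big(C^{(j)},x_j,\mathcal U_{t_j}\big)\le2k\log\omega+\frac{2\alpha}{c}L_\omega.$$

*Proof.* The potential starts at $\Phi(0,\mathcal U_1)=0$. By Lemma 3.1, the updates lower it by at least the left-hand side. By Lemma 3.2, the moves of the subspace raise it by at most $2\alpha L_\omega/c$ in total, and its final value is at least $-2k\log\omega$. ∎

**Remark 3.4.** For $c=1$, forgetting divides $I_n+C$ by a scalar and floors its eigenvalues at $1$. As $c\to0$, it tends to the subtractive shrinkage of Frequent Directions [15], and the factor $1/c$ in Theorem 3.3 diverges. Intermediate values of $c$ combine a small effective dimension with a moving reference subspace.

### 3.2. Stochastic analysis

#### 3.2.1. Preparatory lemmas

The first lemma shows that one sample makes enough progress.

**Lemma 3.5.** *If $X\ge0$ and $\mathbb E X^2\le3(\mathbb EX)^2<\infty$, then $\mathbb E\log(1+X)\ge\frac13\log(1+3\,\mathbb EX)$.*

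*Proof.* We may assume $\mathbb EX>0$. The function

$$\varphi(x)=\frac{\log(1+x)}{x}=\int_0^1\frac{ds}{1+sx}$$

is convex and decreasing. Jensen's inequality for the law reweighted by $X/\mathbb EX$ gives

$$\mathbb E[X\varphi(X)]\ge\mathbb EX\cdot\varphi(\mathbb EX^2/\mathbb EX)\ge\mathbb EX\cdot\varphi(3\,\mathbb EX).\qquad∎$$

The second lemma passes from the covariance to the sketch. It assumes no relation between $C$ and $A$.

**Lemma 3.6.** *Let $Z\sim\mathcal N(0,C)$ have $p$ columns, and assume that $s=p-1-d(C)\ge4$. For every fixed matrix $A$ with $n$ rows and every $u\ge1$,*

$$\mathbb P\Big(\|[I_n-\pi(Z)]A\|_F^2>u\,\|(I_n+C)^{-1/2}A\|_F^2\Big)\le2u^{-s/4}.$$

*Proof.* If $\operatorname{rank}(C)\le p$, the claim follows from (2.1). Otherwise, the component of $A$ in the null space of $C$ contributes equally to both norms. Since $u\ge1$, we may restrict to $\mathcal R(C)$ and assume that $C\succ0$ and $p<n$.

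Set $B=C^{-1}$ and $j=n-p+1<n$, and let $V=[v_1,\dots,v_j]\sim\mathcal N(0,B)$. The subspace $\mathcal R(Z)^\perp=B^{1/2}\,\mathcal R(G)^\perp$ has the same law as $\operatorname{span}(v_2,\dots,v_j)$.

*Step 1: a reweighted law.* We start from the Gaussian integral

$$\det(V^\top V)^{-1/2}=(2\pi)^{-j/2}\int_{\mathbb R^j}\exp(-\|Vy\|^2/2)\,dy.$$

Right multiplication by an orthogonal matrix preserves the law and the range of $V$. Using polar coordinates with $\gamma=\|y\|^2$, we obtain, for every nonnegative function $f$ of $\mathcal R(V)$,

$$\mathbb E\big[f\det(V^\top V)^{-1/2}\big]=c_j\int_0^\infty\gamma^{j/2-1}\,\mathbb E\big[f\exp(-\gamma\|v_1\|^2/2)\big]\,d\gamma,\tag{3.4}$$

where $c_j$ depends only on $j$. For $f=1$, the integrand is

$$q(\gamma)=\gamma^{j/2-1}\det(I_n+\gamma B)^{-1/2},$$

which is integrable because $0<j<n$.

Let $\widetilde{\mathbb P}$ be the joint law of $(\gamma,V)$ proportional to $\gamma^{j/2-1}\exp(-\gamma\|v_1\|^2/2)\,d\gamma\,d\mathbb P(V)$. Under this law, $\gamma$ has density proportional to $q$, and $v_2,\dots,v_j$ keep their original law. By (3.4), the law of $\mathcal R(V)$ is its original law reweighted by $\det(V^\top V)^{-1/2}$.

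Since $\mathcal R(V)$ contains $v_2,\dots,v_j$, for each fixed $x$ the variable $\|[I_n-\pi(Z)]x\|^2$ is stochastically dominated by $x^\top\pi(V)x$ under $\widetilde{\mathbb P}$.

*Step 2: an identity in law.* For $\tau\ge0$, apply (3.4) with $f=1$ to the Gaussian matrix $(I_n+\tau xx^\top)^{1/2}V$, and use (2.2) on both sides. After dividing by the case $\tau=0$, we get

$$\widetilde{\mathbb E}\big(1+\tau x^\top\pi(V)x\big)^{-1/2}=\widetilde{\mathbb E}\big(1+\tau x^\top\gamma B(I_n+\gamma B)^{-1}x\big)^{-1/2}.$$

Expanding in $\tau$ shows that the two quadratic forms have the same moments. Both are bounded, so they have the same law. Moreover,

$$\gamma B(I_n+\gamma B)^{-1}=(I_n+C/\gamma)^{-1}\preceq\max\{1,\gamma\}\,(I_n+C)^{-1}.$$

*Step 3: the tail of $\gamma$.* For $\gamma\ge1$, the logarithmic derivative of the density of $\log\gamma$ is

$$\tfrac12\big(j-\operatorname{tr}(I_n+C/\gamma)^{-1}\big)\le\tfrac12\big(j-n+d(C)\big)=-s/2.$$

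Hence $\widetilde{\mathbb P}(\gamma>z)\le z^{-s/2}$ for $z\ge1$, and $\widetilde{\mathbb E}\max\{1,\gamma\}^{s/4}\le2$.

By Steps 1 and 2, the $L^{s/4}$ norm of $\|[I_n-\pi(Z)]x\|^2$ is at most $2^{4/s}\,x^\top(I_n+C)^{-1}x$. We sum over the columns of $A$ by Minkowski's inequality, which applies because $s/4\ge1$. Markov's inequality completes the proof. ∎

#### 3.2.2. Bounds in expectation

**Theorem 3.7** (Average analysis in Frobenius and spectral norms). *Assume (1.2), and let $N$ be the total number of updates made by the algorithm. There is an event $\mathcal E$ of probability at least $1-\delta$ on which the algorithm terminates and*

$$\|(I_n+C_t)^{-1/2}A_t\|_{2,F}^2\le(1+\varepsilon)\alpha h\qquad\text{for all }t.\tag{3.5}$$

*For every reference path, with length $L_\omega$,*

$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\frac{12}{\psi}\Big(k\log\omega+\frac\alpha cL_\omega\Big).\tag{3.6}$$

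*In particular,*

$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\frac{12\alpha}{c\psi}\,R\log(1+\omega).\tag{3.7}$$

*The algorithm uses at most $(b+1)(T+N)$ products, where $b$ is the cost of one estimate with failure probability (3.1).*

*Proof.* Let $N'$ be the number of updates made before the first incorrect estimate, with $N'=N$ if there is none. Consider one of these updates, made at time $t$. Condition on the history up to and including the estimate that triggered it, and set $X=\beta x^\top(I_n+C)^{-1}x$. Conditionally,

$$\mathbb EX\ge\beta\alpha h,\qquad \mathbb EX^2\le3(\mathbb EX)^2,\qquad \mathbb E\|[I_n-\pi(\mathcal U_t)]x\|^2\le1,\qquad \mathbb E\|x\|^2\le\kappa^2.$$

In the spectral norm, these hold because $v$ is a known unit vector and $X=\beta e$. In the Frobenius norm, they follow from the correctness of $e$ and from the Gaussian moment relations $\mathbb E\|Mv\|^2=\|M\|_F^2$ and $\mathbb E\|Mv\|^4\le3\|M\|_F^4$.

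We have $3\beta\alpha h=h-1$ and $\beta\le1/3$. By Lemma 3.5, the conditional expectation of $\Delta(C,x,\mathcal U_t)$ is at least

$$\frac{\log h}{3}-\frac{1-1/h}{3}-\frac{\beta\psi}{2}\ \ge\ \frac\psi6.$$

Apply Theorem 3.3 to the first $\min\{N',i\}$ updates, take expectations, and let $i\to\infty$. This bounds $\mathbb EN'$ by the right-hand side of (3.6). Choosing a path with $R$ loads bounds it by the right-hand side of (3.7), which is at most $N_{\max}$. In particular, $N'$ is almost surely finite.

At most $T+N'$ estimates are computed up to and including the first incorrect one. Given the past, each is incorrect with probability at most $\delta_0$. An incorrect estimate therefore occurs with probability at most $\delta_0(T+\mathbb EN')\le\delta$.

Let $\mathcal E$ be the event that no estimate is incorrect and $N'<\infty$. On $\mathcal E$ we have $N=N'$, and (3.5) follows from step (b). ∎

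## 4. Application to the randomized range finder

We now choose the parameters. For $h=1+\varepsilon$,

$$\psi=\int_1^{h}\frac{z-1}{z^2}\,dz\ge\frac{\varepsilon^2}{8},\qquad\text{and hence}\qquad 1+\omega\le\frac{6\kappa}{\varepsilon}.\tag{4.1}$$

Set $\lambda=\log\big(pT\log(6\kappa)/(\varepsilon\delta)\big)$. In both corollaries below, one estimate costs $b=O(\varepsilon^{-2}\lambda)$ products in the Frobenius norm, and $b=O(\varepsilon^{-1/2}(\lambda+\log m))$ in the spectral norm.

### 4.1. Error bounds for arbitrary oversampling

**Corollary 4.1** (Spectral and Frobenius norms). *Assume (1.2), and take $\ell=p$ and $\nu=\infty$. On an event $\mathcal E$ of probability at least $1-\delta$, the subspaces $\mathcal R(Z_t)$ require at most $N$ loads, and the following error bounds hold for all $t$.*

*(i) If $h=1+\varepsilon$, then*

$$\|[I_n-\pi(Z_t)]A_t\|_{2,F}\le(1+\varepsilon)\sqrt a,\qquad \mathbb E[N\mathbf 1_{\mathcal E}]\le\frac{96}{\varepsilon^2}\,aR\log\frac{6\kappa}{\varepsilon}.$$

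*(ii) If $K\ge2a$, $\varepsilon=1$ and $h=K^2/(2a)$, then*

$$\|[I_n-\pi(Z_t)]A_t\|_{2,F}\le K,\qquad \mathbb E[N\mathbf 1_{\mathcal E}]\le48\,aR\,\frac{\log(6\kappa)}{\log K}.$$

*Proof.* Here $\alpha=a$ and $c=1$. The matrices $C_t$ are independent of $G$ and have rank at most $p$, so $\mathcal R(Z_t)=\mathcal R(C_t)$ almost surely. The error bounds follow from (2.1) and (3.5).

An update satisfies $\mathcal R(C^+)\subset\mathcal R(C)+\operatorname{span}(x)$, so it accounts for at most one load. The count in (i) follows from (3.7) and (4.1).

In (ii), $h\ge K\ge2$. The function $\frac34\log h-1+1/h$ is positive at $h=2$ and increases from there, so $\psi\ge\frac14\log K$. Also $\psi\ge1/8$, which gives $1+\omega\le6\kappa$. Now apply (3.7). ∎

The factor $a=1+k/(p-k+1)$ is essentially the one that [12] obtains in the Frobenius norm from $p$ fresh products per matrix.

### 4.2. Error bound in the Frobenius norm for logarithmic oversampling

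If the covariance may have rank larger than $p$, the error no longer depends on $a$.

**Corollary 4.2** (Frobenius norm, improved bound). *Assume (1.2) in the Frobenius norm, and let*

$$p\ge k+1+12\,\varepsilon^{-1}\log(2T/\delta).$$

*Take $\ell=\lceil k+k/\varepsilon\rceil$, $\nu=(p+k-1)/2$ and $h=1+\varepsilon$. On an event $\mathcal E$ of probability at least $1-2\delta$,*

$$\|[I_n-\pi(Z_t)]A_t\|_F\le(1+\varepsilon)^2\qquad\text{for all }t.$$

*The subspace changes at most $N$ times, and*

$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\frac{576}{\varepsilon^2}\,aR\log\frac{6\kappa}{\varepsilon}.$$

*Proof.* We have $\alpha\le1+\varepsilon\le2$. Since $p-k\ge5$, we also have $1/c=(p+k-1)/(p-k-1)\le3a$. The count follows from (3.7) and (4.1). Moreover, $Z_t=Z_{t-1}$ whenever no update is made at time $t$.

Given $C_t$, we have $Z_t\sim\mathcal N(0,C_t)$ and

$$p-1-d(C_t)\ge\frac{p-k-1}{2}\ge\frac6\varepsilon\log\frac{2T}{\delta}\ge4.$$

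Apply Lemma 3.6 with $u=1+\varepsilon$. Since $\log(1+\varepsilon)\ge2\varepsilon/3$, its failure probability is at most $\delta/T$ for each $t$. Remove these failures from the event of Theorem 3.7. On what remains, (3.5) bounds the squared error by $(1+\varepsilon)^4$. ∎

**Remark 4.3.** Suppose that $A_t=B_t+E_t$, where $\operatorname{rank}(B_t)\le k$, $\operatorname{rank}(B_t-B_{t-1})\le1$, and the $E_t$ are arbitrary with norm at most $1$. None of these matrices is known to the algorithm. Then $R\le k+T$. With $p=2k$ and $T\ge k$, the amortized number of products per matrix is polylogarithmic for fixed $\varepsilon$, against $2k$ for a restart.

**Remark 4.4.** If one subspace serves all the matrices, then $L_\omega=0$. For $h=1+\varepsilon$, (3.6) gives $O(\varepsilon^{-2}k\log(\kappa/\varepsilon))$ updates, independently of $T$.

The same count applies to reduced bases. Let a set of vectors of norm at most $\kappa$ lie within distance $1$ of some $k$-dimensional subspace. Take $\ell=2k$ and $\nu=\infty$, and update by any member with $x^\top(I_n+C)^{-1}x>\alpha h$ until none is left. Each such update has $\Delta\ge\psi/6$, so Theorem 3.3 bounds their number deterministically. The final range has dimension at most $2k$ and error at most $\sqrt{2(1+\varepsilon)}$. For comparison, the bound in [6] for the span of $2k$ greedily chosen members is $\sqrt{2\kappa}$ in this normalization.

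## 5. Tightness of the bounds

We build a sequence that reveals a hidden subspace one digit at a time. Let $K\ge1$ and $\kappa\ge\max\{k^3,(9K)^4\}$, and set

$$r=p-k+1,\qquad \rho=9K,\qquad J=\Big\lfloor\frac{\log\kappa}{2\log\rho}\Big\rfloor-1\ \ge\ \frac{\log\kappa}{6\log\rho}.$$

We work in $\mathbb R^n=\mathbb R^k\oplus\mathbb R^{2r}$. Fix an integer width $1\le w\le\min\{k,r\}$. Let $E_1,\dots,E_{\lfloor k/w\rfloor}\in\mathbb R^{k\times w}$ be disjoint blocks of columns of $I_k$.

The sequence consists of $P\ge k$ independent phases. A phase starts with $B=0\in\mathbb R^{2r\times k}$. For $j=1,\dots,J$, and for each block $i$ in turn, we draw a fresh $\Xi$ uniformly from the unit Frobenius sphere of $\mathbb R^{2r\times w}$. We then set

$$B\leftarrow B+\frac{4}{k\rho^{j}}\,\Xi E_i^\top,\qquad A_t=\left[\;kK\rho^j\begin{pmatrix}E_i\\BE_i\end{pmatrix}\quad K\sqrt k\begin{pmatrix}I_k\\0\end{pmatrix}\right].\tag{5.1}$$

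Thus $T=PJ\lfloor k/w\rfloor$. Given the past, the only unknown part of $A_t$ is the term $4K\Xi$ in its lower left block.

**Lemma 5.1.** *Every realization of (5.1) satisfies (1.2) in both norms, with*

$$R\le R_0:=2P\min\{k,2r\}.$$

*Moreover, $Pk\ge aR_0/6$.*

*Proof.* At all times,

$$\|B\|_F\le\sqrt k\cdot\frac{4}{k(\rho-1)}\le\frac1{2K\sqrt k}.$$

Hence $\|A_t\|_F\le2k^{3/2}K\rho^J\le k^{3/2}\rho^{J+1}\le\kappa$.

Let $B_*$ be the last value of $B$ in a phase, and use the subspace $\{(z,B_*z):z\in\mathbb R^k\}$ throughout that phase. The residual of the first block of $A_t$ has Frobenius norm at most

$$kK\rho^j\|(B_*-B)E_i\|_F\le\frac{4K}{\rho-1}\le\frac12.$$

That of the second block is at most $K\sqrt k\,\|B_*\|_F\le1/2$. These subspaces therefore form a reference path.

Two $k$-dimensional subspaces of $\mathbb R^{k+2r}$ differ by at most $\min\{k,2r\}$ loads. Hence $R\le k+P\min\{k,2r\}\le R_0$. Finally, $k/\min\{k,2r\}\ge(k+r)/(3r)=a/3$, which gives the last claim. ∎

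The next proof uses rotational invariance to handle adaptive queries, as is usual in matrix-vector lower bounds; see, e.g., [17].

**Lemma 5.2.** *Suppose that a subspace $\mathcal S$ of dimension at most $p$ is chosen with full knowledge of the past, and with at most $w/2$ adaptive products with $A_t$ or $A_t^\top$. Then*

$$\mathbb P\big(\|[I_n-\pi(\mathcal S)]A_t\|_F>K\big)\ge\frac1{30}.$$

*If $w=1$, the same holds in the spectral norm.*

*Proof.* Condition on the past and on the internal randomness of the method. Let $\Pi_2$ be the projection onto $0\oplus\mathbb R^{2r}$.

Suppose that the error is at most $K$ in either norm. The second block of (5.1) then gives $\|[I_n-\pi(\mathcal S)](I_n-\Pi_2)\|_F^2\le1$, and so

$$\operatorname{tr}\big(\pi(\mathcal S)\Pi_2\big)\le p-(k-1)=r.\tag{5.2}$$

An output that violates (5.2) always fails, and replacing it by $\mathbb R^k\oplus0$ can only help the method. We may therefore assume (5.2).

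A product with $A_t$ reveals $\Xi y$ for some $y$, and a product with $A_t^\top$ reveals $\Xi^\top z$ for some $z$. Let $\Pi_R$ and $\Pi_L$ project onto the orthogonal complements of the vectors $y$ and $z$ used so far. The answers determine exactly $\Xi-\Xi'$, where $\Xi'=\Pi_L\Xi\,\Pi_R$ lies in a space of dimension $D=\operatorname{rank}\Pi_L\cdot\operatorname{rank}\Pi_R\ge1$.

Each product reveals an orthogonal component of $\Xi'$, in a subspace chosen from the earlier answers. By induction, $\Xi'$ is uniform on a sphere of its space given the answers. It follows that $\|\Xi'\|_F^2/D$ is a martingale, with initial value $1/(2rw)$.

Regard the final $\Xi'$ as a matrix with columns in $0\oplus\mathbb R^{2r}$, and set

$$X=\|[I_n-\pi(\mathcal S)]\Xi'\|_F^2\in[0,1].$$

We have $\operatorname{rank}\Pi_R\ge w/2$. By (5.2), we also have $\operatorname{tr}([I_n-\pi(\mathcal S)]\Pi_L)\ge2r-w/2-r\ge r/2$. Hence

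$$\mathbb EX\ge\frac w2\cdot\frac r2\cdot\mathbb E\frac{\|\Xi'\|_F^2}{D}=\frac18,$$

and so $\mathbb P(X>1/16)\ge1/15$.

Given the answers, $\Xi'$ and $-\Xi'$ have the same law and give the same $X$. By the triangle inequality, for at least one of the two signs the residual of the first block of $A_t$ has Frobenius norm at least $4K\sqrt X$. This proves the bound. When $w=1$, that block is a single column, so the bound also holds in the spectral norm. ∎

**Theorem 5.3** (Lower bounds for online methods). *Let $K\ge1$ and $\kappa\ge\max\{k^3,(9K)^4\}$. Consider any online method, possibly randomized, that returns subspaces of dimension at most $p$. Suppose that on the random sequence (5.1) its error is at most $K$ for all $t$, on an event $\mathcal E$ of probability at least $59/60$. Set*

$$N_0=10^{-4}\,aR_0\,\frac{\log\kappa}{\log(9K)}.$$

*(i) Let $w=1$. In either norm, the expected number of changes on $\mathcal E$, and hence of loads, is at least $N_0$. This holds even if the method reads each matrix in full.*

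*(ii) Let $w=\min\{k,r\}$. In the Frobenius norm, the expected number of products with the $A_t$ and their transposes on $\mathcal E$ is at least $Tw/120\ge N_0$.*

*Proof.* (i) The subspace $\mathcal S_{t-1}$ is chosen without any product with $A_t$. By Lemma 5.2, it fails on $A_t$ with probability at least $1/30$. With probability at least $1/60$, both this failure and $\mathcal E$ occur, and then $\mathcal S_t\not\subset\mathcal S_{t-1}$. The expected number of changes on $\mathcal E$ is thus at least $T/60=PJk/60$.

(ii) Apply Lemma 5.2 to the method interrupted after $\lfloor w/2\rfloor$ products at time $t$, with an arbitrary output if it has not finished. With probability at least $1/60$, the interrupted method fails while $\mathcal E$ occurs. The method then uses more than $w/2$ products at time $t$. The expected total on $\mathcal E$ is at least $Tw/120\ge PJk/240$.

In both cases we conclude with $Pk\ge aR_0/6$ and $J\ge\log\kappa/(6\log\rho)$. ∎

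Fix $k$, $p$, $\kappa$ and $K$. We call a method *$\varrho$-competitive* if, on every sequence satisfying (1.2), of any dimensions and any given length:

- its error is at most $K$ for all $t$, on an event of probability at least $59/60$;
- its expected number of loads on that event is at most $\varrho R$ plus a constant independent of the sequence.

**Corollary 5.4** (Optimal competitive ratio). *Let $1\le k\le p$, $K\ge2a$ and $\kappa\ge\max\{k^3,(9K)^4\}$. In both norms, the infimum of the achievable ratios $\varrho$ lies between two positive absolute constants times*

$$\frac{p+1}{p+1-k}\cdot\frac{\log\kappa}{\log K}.$$

*Proof.* The upper bound is Corollary 4.1(ii) with $\delta=1/60$. For the lower bound, use Theorem 5.3(i) and $R\le R_0$, and let $P\to\infty$ to remove the additive constant. Finally, $\log(6\kappa)\le2\log\kappa$ and $\log(9K)\le5\log K$. ∎

**Remark 5.5.** For paging, randomization lowers the competitive ratio to $O(\log k)$ [10]. Theorem 5.3 shows that no such gain exists for general subspaces when $\kappa$ is large.

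Under its assumption on $\kappa$, and for fixed $\varepsilon$, the theorem also shows that the number of changes in Corollary 4.2 is optimal up to a constant. The number of products there is optimal up to a constant times the logarithmic factor $b$.

## 6. Conclusions

A Gaussian covariance that is updated only when a test fails, and that forgets by a spectral rule, competes with every moving subspace that meets the tolerance. The price of not knowing the future has two factors. The factor $a$ reflects the choice of directions to discard, and the factor $\log\kappa$ reflects the precision to which directions must be learned. Both are necessary in the range of Corollary 5.4.

Three questions remain open. First, Corollary 4.2 bounds changes but not loads, and we do not know the optimal number of loads for errors near $1$ when $p-k\ll k$. Second, we do not know whether an efficient method can avoid the error factor $\sqrt a$ in the spectral norm. Third, our method needs an attainable tolerance as input, and it would be useful to learn the tolerance along the sequence.
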